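# A Deterministic Construction for Nearly Optimal Recoverability of ℓ₁-Minimization at Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang proved that some subspaces of $\mathbb R^n$ of codimension $q$ allow $\ell_1$-minimization to recover every vector with at most a constant times $q/\lambda$ nonzeros, where $\lambda=4+\log(n/q)$. His proof does not produce such a subspace. For a fixed ratio $n/q$, the best deterministic polynomial-time construction that we know of reaches the order $q/\lambda^2$. In this note we reach $q/\lambda^{1+o(1)}$, where the $o(1)$ term vanishes as $n/q$ grows. The exponent $1$ cannot be lowered. Our algorithm takes time $\mathrm{poly}(n)+2^{\mathrm{poly}(n/q)}$, which is polynomial when $n/q$ is fixed or at most a small power of $\log n$. The main step is a construction of lossless expanders whose degree is nearly linear in the logarithm of their imbalance.

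## 1 Introduction

Let $p<n$ be natural numbers and put $q=n-p$. Suppose that $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{q\times n}$ have full rank and satisfy $AB^T=0$. From the data

$$b=A^T\hat x+h,\qquad c=Bh,\tag{1}$$

where $h$ is sparse, one tries to find $\hat x$ and $h$ by solving

$$(O1):\ \min_{x\in\mathbb R^p}\|A^Tx-b\|_1,\qquad\qquad (U1):\ \min_{y\in\mathbb R^n}\{\|y\|_1:By=c\}.$$

The map $x\mapsto b-A^Tx$ is a bijection from $\mathbb R^p$ onto the feasible set of $(U1)$. Hence $\hat x$ is the only solution of $(O1)$ exactly when $h$ is the only solution of $(U1)$; see [2, 18]. In that case we say that $h$ is *recovered*. Throughout, logarithms are to base 2 and

$$\lambda:=4+\log(n/q).$$

Our starting point is the main theorem of Zhang [18], which he derived from results of Kashin [12] and of Garnaev and Gluskin [7].

**Proposition 1 (Zhang).** *There is an absolute constant $\alpha>0$ such that, for all $p<n$, some pair $(A,B)$ recovers every $h$ with fewer than $\alpha q/\lambda$ nonzeros. For $n=2p$, some pair recovers every $h$ with fewer than $p/384$ nonzeros.*

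Much better constants are now known for random matrices [5, 16]. We address a different limitation, which Zhang himself points out: the theorem gives no way to construct the matrices. Linial and Novik [14] posed the same problem for neighborly polytopes.

### 1.1 Notations

We write $[m]=\{1,\dots,m\}$. For $S\subset[n]$ with complement $Z$, the vectors $v_S$ and $v_Z$ are the corresponding parts of $v\in\mathbb R^n$.

The *loss* of a map $\varphi$ on a finite set $U$ is

$$\mathrm{loss}(\varphi,U)=|U|-|\varphi(U)|.$$

It cannot decrease when $U$ is enlarged.

## 2 A Constructive Recoverability Result

Define

$$\omega(s):=2^{\sqrt{\log s\,\log\log s}},\qquad s\ge4.$$

The function $\omega(s)$ increases, $\omega(s)/s$ decreases, and $2\le\omega(s)\le s$. Moreover, $\omega(s)=s^{o(1)}$ as $s\to\infty$.

**Theorem 1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $p<n$, the algorithm computes, in time $n^C+2^{(2n/q)^C}$, full-rank matrices $A\in\mathbb Q^{p\times n}$ and $B\in\{0,1\}^{q\times n}$ with $AB^T=0$. For the data (1), $\hat x$ and $h$ are the unique solutions of $(O1)$ and $(U1)$ whenever $h$ has at most $k$ nonzeros and*

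$$k\le\frac{q}{\lambda\,\omega(\lambda)^C}.\tag{2}$$

*More precisely, for such $k$,*

$$\|v_S\|_1\le\tfrac13\|v\|_1\qquad\text{for all } v\in\mathrm{range}(A^T),\ |S|\le k.\tag{3}$$

*The running time is polynomial in $n$ if $n/q$ is bounded, and more generally if $n/q\le(\log n)^{1/(2C)}$.*

By [14, Theorem 1.1], no pair $(A,B)$ recovers all vectors with $k$ nonzeros unless $k\le1+O(q/\lambda)$. Thus (2) is optimal up to a factor $\lambda^{o(1)}$.

The closest earlier result combines the lossless expanders of Capalbo, Reingold, Vadhan and Wigderson [3] with the recovery theorem of Berinde, Gilbert, Indyk, Karloff and Strauss [1]. It gives $k$ of order $q/\lambda^2$; see [8, Remark 19] for the parameters of those graphs. Like ours, that construction contains small graphs found by exhaustive search. The later expanders of Golowich [8] have smaller degree, but the set size for which they are proved to expand has order $q^2/(n\lambda^2)$.

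Other constructions serve other ranges. The expanders of [10] give $k^{1+\theta}\,\mathrm{polylog}(n)$ rows in polynomial time, for all $k,n$ and any fixed $\theta>0$. Explicit almost Euclidean subspaces are constructed in [9], and explicit restricted isometries have recently reached $k=q^{2/3-o(1)}$ [13]. None of these three results gives $k$ proportional to $n$ when $n/q$ is fixed.

We obtain Theorem 1 by improving the expanders. It is convenient to describe them as lists of maps.

**Definition 1.** A list of maps $\varphi_1,\dots,\varphi_D:X\to Y$ is *$(K,\varepsilon)$-lossless* if

$$\frac1D\sum_{j=1}^D\mathrm{loss}(\varphi_j,U)\le\varepsilon|U|\qquad\text{for all }U\subset X,\ |U|\le K.$$

Equivalently, in the bipartite graph joining each $\xi\in X$ to the $D$ vertices $(j,\varphi_j(\xi))$, every such $U$ has at least $(1-\varepsilon)D|U|$ neighbors.

**Theorem 2.** *For each fixed $\varepsilon\in(0,1)$ there are a constant $C_0$ and a deterministic algorithm with the following property. Given integers $1\le K\le n$, put $L=\max\{4,\lfloor\log(n/K)\rfloor\}$. In time $n^{C_0}+2^{2^{C_0L}}$ the algorithm computes a $(K,\varepsilon)$-lossless list of $D$ maps $[n]\to[M]$ with*

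$$D\le L\,\omega(L)^{C_0},\qquad M\le C_0K.$$

For comparison, random maps achieve $D=O(L)$, and the degree in [3] is $O(L^2)$.

## 3 The Proof

We first deduce Theorem 1 from Theorem 2. The remaining subsections prove Theorem 2.

### 3.1 From lossless lists to recoverability

The following lemma and its proof are due to Berinde et al. [1].

**Lemma 1.** *Let $\varphi_1,\dots,\varphi_D:[n]\to[M]$ be $(2k,1/8)$-lossless. Let $B_0$ be the zero-one matrix whose row $(j,y)\in[D]\times[M]$ is the indicator of $\varphi_j^{-1}(y)$. If $B_0v=0$ and $|S|\le k$, then $\|v_S\|_1\le\frac13\|v\|_1$.*

*Proof.* Relabel the coordinates so that $|v_1|\ge|v_2|\ge\cdots$. Cut $[n]$ into consecutive blocks $I_0,I_1,\dots$ of length $k$, the last possibly shorter. It is enough to treat $S=I_0$. Let $e_i$ count the indices $j$ for which $\varphi_j(i)=\varphi_j(i')$ for some $i'\in I_0$ with $i'<i$.

For $s\le k$, losslessness on $[s]$ gives $e_1+\dots+e_s\le Ds/8$. Summation by parts yields

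$$\sum_{i\in I_0}e_i|v_i|\le\tfrac D8\|v_{I_0}\|_1.$$

For $l\ge1$, losslessness on $I_0\cup I_l$ gives $\sum_{i\in I_l}e_i\le Dk/4$. Since $|v_i|\le\|v_{I_{l-1}}\|_1/k$ for $i\in I_l$, we get

$$\sum_{i\notin I_0}e_i|v_i|\le\tfrac D4\|v\|_1.$$

Consider a row of $B_0$ whose support meets $I_0$. The entries of $v$ on this support sum to zero, so the modulus of the first is at most the sum of the other moduli. Adding over all such rows gives

$$\sum_{i\in I_0}(D-e_i)|v_i|\le\sum_{i=1}^ne_i|v_i|.$$

The three inequalities imply $\frac34\|v_{I_0}\|_1\le\frac14\|v\|_1$. □

*Proof of Theorem 1.* Let $C_0$ be the constant of Theorem 2 for $\varepsilon=1/8$. For a large constant $C_1\ge C_0$, put

$$k_0=\left\lfloor q/\big(\lambda\,\omega(\lambda)^{C_1}\big)\right\rfloor.$$

If $k_0=0$, take $B=[I\ \ 0]$ and $A=[0\ \ I]$. Otherwise apply Theorem 2 with $K=2k_0$. Then $n/K\le(n/q)\lambda^{C_1+1}$, so $L\le(C_1+2)\lambda$ and $\omega(L)\le(C_1+2)\omega(\lambda)$. The number of rows of $B_0$ is therefore

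$$DM\le2C_0(C_1+2)^{C_0+1}k_0\,\lambda\,\omega(\lambda)^{C_0}\le2C_0(C_1+2)^{C_0+1}2^{C_0-C_1}q.$$

Fix $C_1$ so that this is at most $q$.

Choose a basis among the rows of $B_0$, and append coordinate unit vectors until there are $q$ independent rows. This is $B$. Let the rows of $A$ be a basis of $\ker B$, found by Gaussian elimination. Since $\ker B\subset\ker B_0$, Lemma 1 gives (3) for all $k\le k_0$. The bound on $L$ gives the stated running time for a large enough $C\ge C_1$.

Now let $h$ be any vector, let $|S|\le k_0$, and let $h+v$ solve $(U1)$. Then $v\in\ker B$ and

$$\|h\|_1\ge\|h+v\|_1\ge\|h_S\|_1-\|v_S\|_1+\|v_Z\|_1-\|h_Z\|_1.$$

By (3), $\|v_Z\|_1-\|v_S\|_1\ge\frac13\|v\|_1$. Consequently,

$$\|v\|_1\le6\|h_Z\|_1.\tag{4}$$

If $h$ is supported on $S$, then $v=0$, so $h$ is recovered. □

### 3.2 Small lists and parameters

The construction in [3], which builds on the zig-zag product [15], has two stages. The first sends each element to a vertex of a spectral expander, in about $L$ different ways, so that most elements usually land on lightly loaded vertices. The second hashes the elements at each vertex, again in about $L$ ways. The two costs multiply.

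We keep both operations, together with the device of retaining an edge label so that a step can be reversed. The new point is to alternate the operations along a tree in which each branching is used twice. It supplies fresh hash functions for the current round. Jointly with all earlier branchings, it also supplies the samples that control the loads in the next round. Each round then reduces the logarithm of the unused space by a factor $r$, at a cost only slightly above $r$. The use of expander walks to obtain linear degree has a precedent in Zuckerman's extractors and dispersers [19].

The hash functions come from the standard counting argument for random expanders; compare [17].

**Lemma 2.** *Let $N,m,K,\rho,\tau$ be positive integers with $2^\tau\ge(eN)^2$ and $m\tau\ge2\rho+8$. If $|X|\le2^\rho K$, there is a $(K,1/N)$-lossless list of $Nm$ maps $X\to[2^\tau K]$.*

*Proof.* Choose all values independently and uniformly. Fix a set $U$ of size $s\in[K]$, and reveal the $Nms$ values on $U$ one at a time. Each repeats an earlier value of the same map with conditional probability at most $s/(2^\tau K)$. The total loss is the number of repeats. It exceeds $ms$ with probability at most

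$$\binom{Nms}{ms}\Big(\frac{s}{2^\tau K}\Big)^{ms}\le\Big(2^{-\tau/2}\frac sK\Big)^{ms}\le\Big(2^{-\rho-4}\frac sK\Big)^s.$$

There are at most $(e2^\rho K/s)^s$ sets of size $s$, and $\sum_{s\ge1}(e/16)^s<1$. □

From now on $\varepsilon$ is fixed, and implied constants may depend on it. We may assume that $L$ exceeds a large constant, because for bounded $L$ the identity map alone proves Theorem 2. In particular,

$$K\le2^{-L}n<2K.$$

Set

$$\nu=\lceil6/\varepsilon\rceil,\qquad\delta=\lceil2\log(6\nu)\rceil,\qquad T=\Big\lceil\sqrt{\log L/\log\log L}\,\Big\rceil,$$

$$N=\nu T,\qquad r=\big\lceil(2L/\delta)^{1/T}\big\rceil,\qquad d=64Nr.$$

For $0\le t\le T$ let

$$\delta_t=\delta r^{T-t},\qquad\beta_t=2^{-\delta_t}.$$

Finally let $N_t=N$ for $1\le t<T$, let $N_T=\nu$, and put $\eta=\sum_{t=1}^T1/N_t$. Each $N_t$ divides $N$, and $1/\nu\le\eta\le2/\nu\le\varepsilon/3$.

As $L\to\infty$ we have $\log r\sim\log\omega(L)$, while $N=O(\sqrt{\log L})$. So for large $L$,

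$$r\ge T+1,\qquad d\,\beta_{T-1}\le\tfrac12,\qquad(T+2)2^{-L}\le\eta,\qquad2^{\delta_t}\ge(6N_t)^2\quad(1\le t\le T).\tag{5}$$

The last inequality holds for $t=T$ by the choice of $\delta$, and for $t<T$ because $\delta_t\ge r$. Since $(r/(r-1))^T\le e$, we also have

$$2L\le\delta_0\le6L.\tag{6}$$

Put $R=2^{167\delta_0}$ and $\kappa=2^{-L}R$, so that $R=2^{O(L)}$.

Suppose first that $n<R$. Apply Lemma 2 with $(N,m,\rho,\tau)$ replaced by $(\nu,L+5,L+1,\delta)$. It gives a list with $D=O(L)$ and $M=O(K)$, which exhaustive search finds in time $2^{2^{O(L)}}$.

We therefore assume $n\ge R$. Let $V=\mathbb Z_m^2$ with $m=\lceil\sqrt{n/R}\,\rceil$. Then

$$n\le R|V|\le4n,\qquad K\le\kappa|V|\le8K.\tag{7}$$

### 3.3 A walk indexed by a tree

We use the Margulis–Gabber–Galil expander [6], in the form stated in [11, Theorem 8.2]. Take the four maps sending $(i,j)\in V$ to

$$(i+2j,\,j),\qquad(i+2j+1,\,j),\qquad(i,\,j+2i),\qquad(i,\,j+2i+1),$$

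together with their inverses. For every $m$, averaging over these eight permutations has $\ell_2$ operator norm at most $5\sqrt2/8$ on functions of mean zero.

For $1\le t\le T$, let $G_t$ be the set of words of length $9\delta_{t-1}$ in eight letters, so that $|G_t|=2^{27\delta_{t-1}}$. Each word acts on $V$ as a permutation. Since $(50/64)^3<1/2$, averaging over $G_t$ has squared norm at most $\beta_{t-1}^3$ on functions of mean zero.

Let $\mu$ be the uniform probability measure on $V$. For $E\subset V$ define

$$\partial_tE=\Big\{u\in V:\ \Pr_{g\in G_t}[g(u)\in E]>2\beta_t\Big\}.$$

Chebyshev's inequality gives

$$\mu(\partial_tE)\le\beta_{t-1}^3\,\mu(E)/\beta_t^2\qquad\text{whenever }\mu(E)\le\beta_t.\tag{8}$$

Consider the $d$-ary tree whose nodes of depth $t$ are the strings $a\in[d]^t$. The root is $\emptyset$, the parent of $a$ is $a^-$, and the children of $a$ are $aj$ for $j\in[d]$.

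A *labeling* $g$ assigns a word $g_a\in G_t$ to each node $a$ of depth $t\in[T]$. A start $u\in V$ and a labeling $g$ determine positions

$$u_\emptyset=u,\qquad u_a=g_a(u_{a^-}).$$

Suppose we are given a number $\sigma\in(0,1]$ and sets $H_a\subset V$ with

$$\mu(H_a)\le\sigma\beta_t/2\qquad\text{for every node $a$ of depth }t\in[T].\tag{9}$$

Call a node of depth $T$ *blocked* if $u_a\in H_a$ for some $a\neq\emptyset$ on its path from the root, the node itself included. Call $(u,g)$ *exceptional* if more than a fraction $\eta$ of the nodes of depth $T$ are blocked.

**Lemma 3.** *Under (9), a uniformly random pair $(u,g)$ is exceptional with probability at most $(T+1)\sigma\beta_0$.*

*Proof.* Put $H_\emptyset=\emptyset$. We enlarge the sets $H_a$, working from depth $T$ toward the root. At depth $T$ let $E_a=H_a$. For $a$ of depth $t-1<T$ let

$$E_a=H_a\cup\bigcup_{j\in[d]}\partial_tE_{aj}.$$

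We claim that $\mu(E_a)\le\sigma\beta_t$ for every node of depth $t$. This holds at depth $T$. If it holds at depth $t$, then for $a$ of depth $t-1$, (8) gives

$$\mu(E_a)\le\frac{\sigma\beta_{t-1}}2+\frac{d\sigma\beta_{t-1}^3}{\beta_t}\le\sigma\beta_{t-1}\Big(\frac12+d\beta_{t-1}\Big)\le\sigma\beta_{t-1}.$$

Here we used that $\beta_t$ increases with $t$, together with (5). The claim follows.

Call a node $a\ne\emptyset$ an *entry* if $u_a\in E_a$ and $u_{a^-}\notin E_{a^-}$. Fix $t\in[T]$, and condition on $u$ and on all labels of depth less than $t$. The nodes of depth $t$ are then entries independently of one another. Each is an entry with probability at most $2\beta_t$, because $\partial_tE_a\subset E_{a^-}$.

Without the conditioning, $u_a$ is uniform on $V$, so $a$ is an entry with probability at most $\sigma\beta_t$. Given $s$ nodes of depth $t$, use the conditional bound for all but one of them, and then take expectations. This shows that all $s$ are entries with probability at most $\sigma\beta_t(2\beta_t)^{s-1}$.

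Take $s=d^t/N_t$. The probability of at least $s$ entries at depth $t$ is at most

$$\binom{d^t}{s}\sigma(2\beta_t)^s\le\sigma(2eN_t\beta_t)^s\le\sigma\beta_t^{s/2}\le\sigma\beta_0.$$

The second step uses (5). The third uses $s\ge64r^t$ and $r^t\delta_t=\delta_0$.

Also $\Pr[u\in E_\emptyset]\le\sigma\beta_0$. Thus, outside an event of probability at most $(T+1)\sigma\beta_0$, we have $u\notin E_\emptyset$ and fewer than $d^t/N_t$ entries at each depth $t$. In that case the path to any blocked node contains an entry. An entry of depth $t$ lies on a fraction $d^{-t}$ of the paths. So the blocked fraction is at most $\sum_t1/N_t=\eta$. □

There are too many labelings for the running time that we want. The next lemma replaces them by a sample of size $R$.

**Lemma 4.** *In time $2^{2^{O(L)}}$ one can find labelings $g^{(1)},\dots,g^{(R)}$ with the following property. For every $\sigma$ and all sets $H_a$ satisfying (9), the pair $(u,g^{(w)})$ is exceptional for at most a fraction $(T+2)\sigma\beta_0$ of all $(u,w)\in V\times[R]$.*

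*Proof.* A *pattern* $\Pi$ assigns a set $\Pi_a\subset G_1\times\dots\times G_t$ to each node $a$ of depth $t\in[T]$. A labeling *marks* $a$ if its sequence of labels on the path to $a$ lies in $\Pi_a$. It *violates* $\Pi$ if more than a fraction $\eta$ of the paths to depth $T$ contain a marked node. These notions do not involve $V$.

By (5), the number of labeled nodes is at most $(2d)^T\le2^{\delta rT}\le2^{\delta_0}$. Also

$$Q:=|G_1|\cdots|G_T|\le2^{54\delta_0}.$$

Hence there are at most $2^{2^{55\delta_0}}$ patterns.

Put $\theta=2^{-56\delta_0}$ and draw $R$ independent uniform labelings. Fix a pattern. By Hoeffding's inequality, the probability that the violating fraction of the sample exceeds the violating fraction of all labelings by more than $\theta$ is at most

$$\exp(-2\theta^2R)=\exp(-2\cdot2^{55\delta_0}).$$

So some sample has excess at most $\theta$ for every pattern. The numbers of labelings, samples and patterns are all $2^{2^{O(L)}}$, and exhaustive search finds such a sample.

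Now let the sets $H_a$ be given. For each $u\in V$ define a pattern by

$$\Pi^u_a=\{(g_1,\dots,g_t):\ g_t\circ\dots\circ g_1(u)\in H_a\}.$$

The pair $(u,g)$ is exceptional exactly when $g$ violates $\Pi^u$. Since words act as permutations, the starts $u$ for which some $\Pi_a^u$ is nonempty have measure at most $2^{\delta_0}Q\sigma\le2^{55\delta_0}\sigma$. For all other starts, no labeling violates $\Pi^u$. Passing to the sample therefore adds at most $2^{55\delta_0}\sigma\theta=\sigma\beta_0$ to the bound of Lemma 3. □

### 3.4 The construction

Let $Y_0=[R]$. For $t\in[T]$ put

$$K_t=2\kappa/\beta_t,\qquad Y_t=[2^{\delta_t}K_t].$$

Then $|Y_t|\le2\kappa\,2^{2\delta_t}$ for $0\le t\le T$. For $t\in[T]$ it follows that

$$|Y_{t-1}\times G_t|\le2^{29\delta_{t-1}}K_t.$$

Apply Lemma 2 with $(N,m,K,\rho,\tau)$ replaced by $(N_t,\ d/N_t,\ K_t,\ 29\delta_{t-1},\ \delta_t)$. Its hypotheses follow from (5) and from

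$$(d/N_t)\,\delta_t\ge64\delta_{t-1}\ge58\delta_{t-1}+8.$$

We obtain a $(K_t,1/N_t)$-lossless list

$$f_{t,1},\dots,f_{t,d}:\ Y_{t-1}\times G_t\to Y_t.$$

All sets here have size $2^{O(L)}$, so exhaustive search finds these lists in time $2^{2^{O(L)}}$.

By (7) we may identify $[n]$ with a subset of $X=V\times[R]$. For $\xi=(u,w)\in X$, let $g=g^{(w)}$ be the labeling from Lemma 4, and let $u_a$ be the resulting positions. To each node $a$ of depth $t\in[T+1]$ attach a value $y_a\in Y_{t-1}$ by

$$y_a=w\quad\text{at depth }1,\qquad\qquad y_{aj}=f_{t,j}(y_a,g_a)\quad\text{for $a$ of depth }t\in[T].$$

Define

$$\varphi_a(\xi)=(u_{a^-},\,y_a).$$

The output of the algorithm is the list of the maps $\varphi_a$ with $a$ of depth $T+1$.

*Proof of Theorem 2.* By (6) and (7), this list has

$$D=d^{T+1}\le6L\,r\,(64N)^{T+1}\le L\,\omega(L)^{O(1)},\qquad M=|V|\,|Y_T|\le2^{2\delta+4}K.$$

Here $\log r$ and $(T+1)\log(64N)$ are both $O(\sqrt{\log L\log\log L})$, and $\delta$ is a constant. After the exhaustive searches, all values of all the maps can be computed in time polynomial in $n$.

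It remains to prove losslessness. Fix a nonempty $U\subset X$ with $|U|\le K$, and put $\sigma=|U|/(\kappa|V|)$. By (7), $\sigma\le1$.

*Step 1: few elements meet an overloaded vertex.* For $a$ of depth $t\in[T]$, let $H_a$ consist of the vertices that equal $u_a(\xi)$ for more than $K_t$ elements $\xi\in U$. Then

$$\mu(H_a)\le\frac{|U|}{K_t|V|}=\frac{\sigma\beta_t}2,$$

which is (9). By Lemma 4, (5) and (6), the number of exceptional elements of $X$ is at most

$$(T+2)\sigma\beta_0R|V|=(T+2)2^{L-\delta_0}|U|\le\eta|U|.$$

Define $U_\emptyset=U$ and

$$U_a=\{\xi\in U_{a^-}:u_a(\xi)\notin H_a\}.$$

An element of $U$ that is not exceptional is missing from $U_a$ for at most a fraction $\eta$ of the nodes $a$ of depth $T$. Hence

$$\frac1{d^T}\sum_{a\in[d]^T}|U\setminus U_a|\le2\eta|U|.\tag{10}$$

*Step 2: the remaining elements rarely collide.* Write $\ell_a=\mathrm{loss}(\varphi_a,U_{a^-})$. At depth 1 the map $\varphi_a$ is the identity, so $\ell_a=0$.

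Let $a$ have depth $t\in[T]$. For $z\in V$ put

$$W_z=\{(y_a(\xi),g_a(\xi)):\ \xi\in U_a,\ u_a(\xi)=z\}.$$

The definition of $U_a$ gives $|W_z|\le K_t$. The triple $(u_a,y_a,g_a)$ determines $\varphi_a=(g_a^{-1}(u_a),y_a)$. Since $U_a\subset U_{a^-}$, it follows that

$$\sum_z|W_z|\ge|\varphi_a(U_a)|\ge|U_a|-\ell_a.$$

On the other hand, $|\varphi_{aj}(U_a)|=\sum_z|f_{t,j}(W_z)|$. As the list $(f_{t,j})_j$ is $(K_t,1/N_t)$-lossless,

$$\frac1d\sum_{j=1}^d|\varphi_{aj}(U_a)|\ge\Big(1-\frac1{N_t}\Big)\sum_z|W_z|\ge|U_a|-\ell_a-\frac{|U|}{N_t}.$$

In other words, the average of $\ell_{aj}$ over $j$ is at most $\ell_a+|U|/N_t$. By induction on the depth, the average of $\ell_a$ over the nodes of depth $T+1$ is at most $\eta|U|$.

Finally,

$$\mathrm{loss}(\varphi_a,U)\le\ell_a+|U\setminus U_{a^-}|.$$

Averaging over the nodes of depth $T+1$ and using (10), we find that the average loss is at most $3\eta|U|\le\varepsilon|U|$. This proves Theorem 2, and with it Theorem 1. □

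## 4 Consequences in Different Spaces

Zhang [18, Theorem 2] shows that recovery of all vectors with at most $k$ nonzeros is equivalent to each of the three conditions in Table 1. The equivalence with the third is due to Donoho [4]. In the table, $P_c(B)$ is the convex hull of the columns of $B$ and their negatives. It is *$k$-neighborly* if any $k$ vertices, no two of them antipodal, form the vertex set of a face.

Table 1: Three forms of recoverability

| Space | Condition |
|---|---|
| $\mathrm{range}(A^T)$ | every nonzero vector has less than half of its $\ell_1$-norm on any $k$ coordinates |
| $\mathrm{range}(B^T)$ | it meets the relative interior of every $(n-k)$-face of $[-1,1]^n$ |
| $\mathbb R^q$ | $P_c(B)$ has $2n$ vertices and is $k$-neighborly |

Combining this equivalence with Theorem 1 gives the following.

**Corollary 1.** *Let $k\ge1$ satisfy (2). Then the matrices of Theorem 1 satisfy all three conditions in Table 1. In particular, a $k$-neighborly centrally symmetric $q$-polytope with $2n$ vertices, all in $\{0,\pm1\}^q$, can be constructed deterministically in time $n^C+2^{(2n/q)^C}$.*

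Linial and Novik [14] proved that the greatest possible neighborliness is between $\Omega(q/\lambda)$ and $1+O(q/\lambda)$, and they asked for explicit polytopes attaining their lower bound. When $n/q$ is bounded, or at most $(\log n)^{1/(2C)}$, Corollary 1 answers this question up to the factor $\omega(\lambda)^{O(1)}$.

The constant $1/3$ in (3) leaves a margin below $1/2$. By continuity, the first condition therefore holds on an open neighborhood of our subspace in the Grassmannian, so we obtain a set of positive measure as in [18]. The margin also gives the estimate (4), which applies to vectors $h$ that are only approximately sparse.

## 5 Concluding Remarks

For proportional dimensions, the gap between the sparsity known to be attainable and the sparsity reached by a deterministic polynomial-time construction has been reduced from a factor of order $\lambda$ to a factor $\lambda^{o(1)}$.

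Three limitations remain. First, we have not removed the factor $\omega(\lambda)^C$, which comes from balancing the factor $r$ against the overhead of the $T$ rounds. Second, the exhaustive searches keep our time bound polynomial only while $n/q$ is at most a small power of $\log n$. Third, our constants are large, so the gain over [3] appears only for large ratios $n/q$, and we do not improve the numerical bounds known for random matrices at $n=2p$.
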